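# Sharp Exponential Bounds in Vapnik-Červonenkis Classes of Index 1

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $G_P$ be the Gaussian limit of the empirical process. For $M\ge0.77$ we show that the largest value of $\Pr\{\sup_{A\in\mathscr C}G_P(A)>M\}$, over all laws $P$ and all countable Vapnik-Červonenkis classes $\mathscr C$ of index 1, is exactly $\Pr\{\chi_3^2>4M^2\}$. For the empirical process on such classes we prove the one-sided bound $(\sqrt{8/\pi}\,M+O(\sqrt{\log M}))e^{-2M^2}$ for $M\ge2$, uniformly in the sample size. The leading constant is best possible.

*Keywords and phrases.* Empirical process, Vapnik-Červonenkis class, sharp constant, Talagrand's inequality, scan statistic, Hamming neighborhood, tree.

*AMS 2020 subject classifications.* Primary 60E15; secondary 60G15, 60F10, 05D05.

*Abbreviated title:* Sharp bounds for classes of index 1

## 1. Introduction

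Consider a sample $X_1,\dots,X_n$ drawn independently from a law $P$ on $(\Omega,\mathscr A)$, and write
$$P_n=n^{-1}\sum_{i=1}^n\delta_{X_i},\qquad \nu_n=n^{1/2}(P_n-P).$$
For $\mathscr C\subset\mathscr A$ put $D_n^+(\mathscr C)=\sup_{A\in\mathscr C}\nu_n(A)$ and $D_n(\mathscr C)=\sup_{A\in\mathscr C}|\nu_n(A)|$. All classes are assumed nonempty and countable. The results then extend to any class whose suprema agree almost surely with those over a countable subclass. Our subject is the smallest factor $\beta(M)$ for which
$$\Pr\{D_n(\mathscr C)>M\}\le\beta(M)e^{-2M^2}.\tag{1.1}$$

For half-lines in $\mathbb R$, Dvoretzky, Kiefer and Wolfowitz (1956) proved that $\beta$ may be taken constant. Massart (1990) found the best constant, $\beta=2$.

For more general classes one uses the combinatorial condition of Vapnik and Červonenkis (1971). A class $\mathscr C$ *shatters* a finite set if every subset of that set is the trace of a member of $\mathscr C$. The *index* $S(\mathscr C)$ is the supremum of the sizes of the shattered sets. When the index is finite, Alexander (1984) obtained bounds with any exponent below $2M^2$ by a fixed factor.

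The half-lines have index 1, but they are not typical of that index. For each $k$, Smith (1987) gave a class of index 1 whose limiting one-sided tail is asymptotic to $(k-1)e^{-2M^2}$. Thus no constant $\beta$ serves for all such classes. See also Smith and Dudley (1992), whose text we have not been able to consult.

In the other direction, the inequality of Talagrand (1994), with the entropy estimate of Haussler (1995), gives $\beta(M)=c_dM^{2d-1}$ for index $d$ and $M\ge1$, where $c_d$ is unspecified. For $d=1$ the order $M$ is correct. This can be read from the classical distributions for intervals of length $\frac12$ (Naus, 1965; Ajne, 1968). It remains to find the constant and the worst class.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $K=1-\Phi$, and set
$$Q(M):=\sqrt{8/\pi}\,Me^{-2M^2}+2K(2M)=\Pr\{\chi_3^2>4M^2\},\qquad M>0.$$
Let $G_P$ denote the Gaussian limit of $\nu_n$. In Section 2 we prove that

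(1.2) *whenever $Q(M)<\frac12$, and in particular for every $M\ge0.77$,*
$$\max_{P,\ S(\mathscr C)\le1}\ \Pr\Big\{\sup_{A\in\mathscr C}G_P(A)>M\Big\}=Q(M).$$

One class attains the maximum for all these $M$, and the statement is false for small $M$. For example, the smallest asymptotic one-sided 5% critical value valid for every class of index 1 is about $1.398$, compared with $1.224$ for half-lines. We also determine the worst two-sided tail of $G_P$ to within a factor $1+1/(4M^2)$.

In Section 3 we prove that

(1.3) *there is an absolute constant $C$ such that, for $S(\mathscr C)\le1$, all $P$, all $n$ and all $M\ge2$,*
$$\Pr\{D_n^+(\mathscr C)>M\}\le\big(\sqrt{8/\pi}\,M+C\sqrt{\log M}\big)e^{-2M^2}.$$

It follows that the smallest factor in (1.1) valid for all $n$, all $P$ and all classes of index 1 satisfies
$$\beta(M)\sim\sqrt{32/\pi}\,M\qquad\text{as }M\to\infty.\tag{1.4}$$

The new results are the upper bounds; the laws that give the matching lower bounds are known. We do not evaluate $C$, and we make no claim for index 2 or more.

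## 2. The Extremal Asymptotic Distribution when $S(\mathscr C)=1$

We first describe the extremal class. On $[0,1)$ with Lebesgue measure, let $\mathscr H$ consist of the intervals
$$H_t=[t,t+\tfrac12),\qquad 0\le t\le\tfrac12,\quad t\text{ rational}.$$
As $t$ increases, the membership of a given point in $H_t$ changes at most once. A pair of points therefore has at most three traces, and $S(\mathscr H)=1$.

For a general law $P$, let $W_P$ be the centered Gaussian process with covariance $P(A\cap B)$, and put
$$G_P(A)=W_P(A)-P(A)W_P(\Omega).$$
The process $G_P$ is uncorrelated with $W_P(\Omega)$, hence independent of it. The finite-dimensional distributions of $\nu_n$ converge to those of $G_P$.

**Remark 2.1.** By monotone convergence, it suffices to prove our upper bounds for finite classes.

We need two consequences of the reflection principle. The first is the one-dimensional marginal in the theorem of Pitman (1975). The second is the limit law of Ajne (1968).

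**Lemma 2.2.** *Let $V$ be a standard Brownian motion and $x>0$. Then*
$$\Pr\Big\{\sup_{0\le s\le1}(2V(s)-V(1))>x\Big\}=2x\phi(x)+2K(x)=Q(x/2),\tag{2.1}$$
$$\Pr\Big\{\sup_{0\le s\le1}|2V(s)-V(1)|>x\Big\}=4x\sum_{j\ge0}\phi((2j+1)x).\tag{2.2}$$

*Proof.* Condition on $V(1)=y$. If $|y|>x$, both events occur, as is seen at $s=0$ or $s=1$. Suppose $|y|<x$ and put $h=(x+y)/2$. The conditional probability that $V$ exceeds $h$ is $\phi(2h-y)/\phi(y)=\phi(x)/\phi(y)$. Integration against $\phi(y)\,dy$ gives (2.1).

By repeated reflection, the conditional probability that $V$ stays in $[h-x,h]$ is
$$\frac1{\phi(y)}\sum_{j\in\mathbb Z}\big[\phi(y+2jx)-\phi(y-2h+2jx)\big].$$
Here $y-2h=-x$. Integration against $\phi(y)\,dy$ over $(-x,x)$ gives $1-2x\sum_{j\in\mathbb Z}\phi((2j-1)x)$, which proves (2.2). □

Next we record the tree structure of classes of index 1 (Dudley, 1984; see also Ben-David, 2015). Write $[m]=\{1,\dots,m\}$ and $[0]=\emptyset$. In a tree on $\{0,1,\dots,m\}$ rooted at $0$, let $J_v$ be the set of nonzero vertices on the path from $0$ to $v$, including $v$ if $v\ne0$.

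**Lemma 2.3.** *Let $\mathscr F$ be a class of subsets of $[m]$ with $S(\mathscr F)\le1$, and let $A_0\in\mathscr F$. After renumbering $[m]$, there is a tree on $\{0,\dots,m\}$, rooted at $0$, in which each nonzero vertex is larger than its parent and*
$$\{A\triangle A_0:A\in\mathscr F\}\subset\{J_0,\dots,J_m\}.$$

*Proof.* Put $\mathscr F_i=\{A\in\mathscr F:i\in A\triangle A_0\}$. None of these families contains $A_0$. If $\mathscr F_i$ and $\mathscr F_j$ were neither disjoint nor nested, $\{i,j\}$ would therefore be shattered. So any two of them are disjoint or nested.

Renumber so that $|\mathscr F_1|\ge\dots\ge|\mathscr F_m|$. Let the parent of $i$ be the largest $j\in[i-1]$ with $\mathscr F_j\supset\mathscr F_i$, or $0$ if there is no such $j$.

Let $A\in\mathscr F$, $i\in A\triangle A_0$ and $j\in[i-1]$. Then $j\in A\triangle A_0$ if and only if $\mathscr F_j\supset\mathscr F_i$. Thus the parent of $i$ is its predecessor in $(A\triangle A_0)\cup\{0\}$. If $v$ is the largest element of that set, then $A\triangle A_0=J_v$. □

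The main step is an extremal property of the chain $\mathscr I=\{[0],[1],\dots,[m]\}$. For an integer $r\ge0$, define the Hamming neighborhood
$$\mathscr F^{(r)}=\{B\subset[m]:|B\triangle A|\le r\text{ for some }A\in\mathscr F\}.$$

**Theorem 2.4.** *If $\mathscr F$ is a class of subsets of $[m]$ with $S(\mathscr F)\le1$, then $|\mathscr F^{(r)}|\le|\mathscr I^{(r)}|$ for every integer $r\ge0$.*

The proof places the dimension of a vector space between these two numbers. Its first stage was suggested by Cartwright and Sturmfels (2010, Theorems 4.1 and 4.2), who show that every tree with $m$ labeled directed edges is a degeneration of the diagonal in a product of $m$ projective lines. Its second stage uses the bracket matching of Greene and Kleitman (1976). No result of those papers is assumed.

*Proof.* Let $e_0=(1,0)$ and $e_1=(0,1)$. The space $(\mathbb R^2)^{\otimes m}$ has the orthonormal basis
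$$e_B=e_{1_B(1)}\otimes\dots\otimes e_{1_B(m)},\qquad B\subset[m].$$
Let $U$ be the span of the tensors $y_1\otimes\dots\otimes y_m$ for which there is a real $t$ such that $y_i=(1,t)$ for all but at most $r$ indices $i$. We show that
$$|\mathscr F^{(r)}|\le\dim U\le|\mathscr I^{(r)}|.\tag{2.3}$$

*First stage.* Renumbering $[m]$ and taking symmetric differences with a fixed set both preserve $|\mathscr F^{(r)}|$. By Lemma 2.3 we may assume $\mathscr F\subset\{J_0,\dots,J_m\}$. For $0<\tau<1$ put
$$t_v=\sum_{j\in J_v}\tau^{2j},\qquad 0\le v\le m.$$
For $i\in[m]$, let $g_i$ be the invertible linear map of $\mathbb R^2$ such that
$$g_i(1,t)=\Big(\frac{t-t_i}{\tau^{2i+1}},\,1\Big)\qquad\text{for all }t\in\mathbb R,$$
and let $g=g_1\otimes\dots\otimes g_m$.

Now let $\tau\to0$. If $i\in J_v$, then $J_i=J_v\cap[i]$, so $t_v-t_i=O(\tau^{2i+2})$ and $g_i(1,t_v)\to e_1$. If $i\notin J_v$, then $i\in J_i\triangle J_v$. The lowest term of the polynomial $t_v-t_i$ is then $\pm\tau^{2j}$ with $j\le i$, so the first coordinate of $g_i(1,t_v)$ tends to $\pm\infty$. In both cases some scalar multiple $z_{v,i}$ of $g_i(1,t_v)$ converges to $e_{1_{J_v}(i)}$.

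For $B\in\mathscr F^{(r)}$ choose $v$ with $|B\triangle J_v|\le r$. Let $u_B$ be the tensor whose $i$th factor is $e_{1_B(i)}$ for $i\in B\triangle J_v$, and $z_{v,i}$ otherwise. Then $u_B\in gU$ and $u_B\to e_B$. Linear independence is an open condition, so the $u_B$ are independent for small $\tau$. Hence
$$|\mathscr F^{(r)}|\le\dim gU=\dim U.$$

*Second stage.* Write $B\subset[m]$ as the word $1_B(1)\cdots1_B(m)$. Delete two adjacent letters $01$, close the gap, and repeat until the word has the form $1\cdots10\cdots0$. Suppose this takes $s$ deletions.

We claim that $B\in\mathscr I^{(s)}$. Undo the deletions one at a time, keeping alongside a nonincreasing word that is initially equal to the reduced word. Whenever $01$ is reinserted in the first word, insert $11$ or $00$ at the same place in the second, so that it stays nonincreasing. Each step adds one to the Hamming distance between the words, which proves the claim.

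Thus for each $B\notin\mathscr I^{(r)}$ we can choose $r+1$ disjoint pairs $(a,b)$ with $a<b$, $a\notin B$ and $b\in B$. Form $w_B$ from $e_B$ by replacing, in each of these pairs of positions, $e_0\otimes e_1$ by
$$e_0\otimes e_1-e_1\otimes e_0.$$
The inner product of $w_B$ with $y_1\otimes\dots\otimes y_m$ has a factor $\det(y_a,y_b)$ for each pair. For a generator of $U$, at least one of the $r+1$ pairs has $y_a=y_b$. Hence $w_B\perp U$.

Moreover, $w_B-e_B$ is a combination of vectors $e_{B'}$ with $\sum_{i\in B'}i<\sum_{i\in B}i$. By triangularity the $w_B$ are linearly independent. Therefore $\dim U^\perp\ge2^m-|\mathscr I^{(r)}|$, which completes the proof of (2.3). □

**Corollary 2.5.** *Let $S(\mathscr C)\le1$ and $x_1,\dots,x_m\in\Omega$. Let $\sigma_1,\dots,\sigma_m$ be independent symmetric signs, with partial sums $R_0=0,R_1,\dots,R_m$. Then for every real $u$,*
$$\Pr\Big\{\max_{A\in\mathscr C}\sum_{j=1}^m\sigma_j(2\cdot1_A(x_j)-1)>u\Big\}\le\Pr\Big\{\max_{0\le k\le m}(2R_k-R_m)>u\Big\}.$$

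*Proof.* The sets $\{j:x_j\in A\}$, $A\in\mathscr C$, form a class $\mathscr F$ of index at most 1, even if some of the $x_j$ coincide. The set $B=\{j:\sigma_j=1\}$ is uniformly distributed on the subsets of $[m]$. The two maxima equal $m-2\min_{F\in\mathscr F}|B\triangle F|$ and $m-2\min_{F\in\mathscr I}|B\triangle F|$. Apply Theorem 2.4. □

To pass from $W_P$ to $G_P$ we use the inequality of Ehrhard (1983). For a nondegenerate Gaussian measure $\mu$ on $\mathbb R^d$, closed convex sets $A,B$ with measures in $(0,1)$, and $0\le\lambda\le1$, it states that
$$\Phi^{-1}(\mu(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(\mu(A))+(1-\lambda)\Phi^{-1}(\mu(B)).$$
The next lemma is a form of a known fact about central sections of convex sets; see, for example, Dadush, Garg, Lovett and Nikolov (2016).

**Lemma 2.6.** *Let $Y$ be a centered Gaussian vector in $\mathbb R^d$ and $\xi$ an independent standard normal variable. For $c\in\mathbb R^d$ and $x>0$,*
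$$\Pr\{\max_i(Y_i+c_i\xi)\le x\}\le\max\big(\tfrac12,\ \Pr\{\max_iY_i\le x\}\big).$$

*Proof.* Suppose first that $Y$ is nondegenerate. Ehrhard's inequality, applied to translates of an orthant, shows that the finite function
$$f(z)=\Phi^{-1}\big(\Pr\{\max_i(Y_i+c_iz)\le x\}\big)$$
is concave. So there is a real $b$ with $f(z)\le f(0)+bz$ for all $z$. The left side of the assertion is
$$E\Phi(f(\xi))\le E\Phi(f(0)+b\xi)=\Phi\Big(\frac{f(0)}{\sqrt{1+b^2}}\Big)\le\max\big(\tfrac12,\Phi(f(0))\big).$$
In general, add to $Y$ an independent $N(0,\delta I)$ vector and let $\delta\to0$. Both probabilities converge, because a centered normal variable, degenerate or not, has no atom at $x>0$. □

We can now prove the upper bound.

**Theorem 2.7.** *Let $P$ be any law and let $S(\mathscr C)\le1$. If $M>0$ and $Q(M)<\frac12$, then*
$$\Pr\Big\{\sup_{A\in\mathscr C}G_P(A)>M\Big\}\le Q(M).\tag{2.4}$$
*For every $M>0$,*
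$$\Pr\Big\{\sup_{A\in\mathscr C}|G_P(A)|>M\Big\}\le2Q(M)\le\sqrt{32/\pi}\,Me^{-2M^2}\Big(1+\frac1{4M^2}\Big).\tag{2.5}$$
*Also, $E\sup_{A\in\mathscr C}G_P(A)\le\sqrt{2/\pi}$.*

*Proof.* We may take $\mathscr C$ finite. Put
$$\zeta(A)=2W_P(A)-W_P(\Omega)=2G_P(A)+(2P(A)-1)W_P(\Omega).\tag{2.6}$$
For each $m$ choose points $x_1,\dots,x_m$ so that, as $m\to\infty$, the proportion lying in each atom of the algebra generated by $\mathscr C$ tends to the probability of that atom. By the central limit theorem,
$$\Big(m^{-1/2}\sum_{j=1}^m\sigma_j(2\cdot1_A(x_j)-1)\Big)_{A\in\mathscr C}\longrightarrow(\zeta(A))_{A\in\mathscr C}\quad\text{in law}.$$
By Donsker's theorem, $m^{-1/2}\max_k(2R_k-R_m)$ converges in law to $\sup_{s\le1}(2V(s)-V(1))$. This limit has the continuous distribution (2.1). Corollary 2.5 and the portmanteau theorem therefore give
$$\Pr\{\max_A\zeta(A)>2M\}\le Q(M)\qquad\text{for all }M>0.\tag{2.7}$$

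The two terms on the right of (2.6) are independent processes, so Lemma 2.6 yields
$$1-Q(M)\le\max\big(\tfrac12,\ \Pr\{\max_AG_P(A)\le M\}\big).$$
When $Q(M)<\frac12$ this is (2.4).

The first inequality in (2.5) follows from the symmetry of $G_P$ if $Q(M)<\frac12$, and is trivial otherwise. The second follows from $K(x)\le\phi(x)/x$.

Finally, $2G_P=E(\zeta\mid G_P)$. Jensen's inequality and (2.7) give
$$E\max_AG_P(A)\le\tfrac12E\max_A\zeta(A)\le\int_0^\infty Q(M)\,dM=\sqrt{2/\pi}.\qquad\square$$

The class $\mathscr H$ supplies the lower bounds.

**Theorem 2.8.** *Let $P$ be Lebesgue measure on $[0,1)$. For every $M>0$,*
$$\Pr\Big\{\sup_{A\in\mathscr H}G_P(A)>M\Big\}=Q(M),\qquad\Pr\Big\{\sup_{A\in\mathscr H}|G_P(A)|>M\Big\}\ge\sqrt{32/\pi}\,Me^{-2M^2}.$$
*Consequently (1.2) holds, and the bound on the mean in Theorem 2.7 is attained.*

*Proof.* The process
$$V(s)=W_P\big([\tfrac12,\tfrac12+\tfrac s2)\big)-W_P\big([0,\tfrac s2)\big),\qquad0\le s\le1,$$
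is a standard Brownian motion, of which we take a continuous version. We have $W_P(H_t)=W_P(H_0)+V(2t)$ and $2W_P(H_0)-W_P(\Omega)=-V(1)$. Since $P(H_t)=\frac12$, it follows that
$$2G_P(H_t)=2V(2t)-V(1).$$
Apply Lemma 2.2 with $x=2M$, keeping only the first term in (2.2). For the numerical range in (1.2), note that the median of $\chi_3^2$ is less than $2.37$, and $2.37<4(0.77)^2$. □

**Remark 2.9.** Some restriction on $M$ is needed in (2.4). Let $\mathscr C$ be a partition into five sets of probability $\frac15$, so that $S(\mathscr C)=1$. The vector $(G_P(A))_{A\in\mathscr C}$ has a bounded density on the four-dimensional space where its coordinates sum to zero. The event $\max_AG_P(A)\le M$ confines it to a simplex of volume $O(M^4)$. Since $1-Q(M)$ has order $M^3$ as $M\to0$, (2.4) fails for small $M$.

The same class has $D_1^+(\mathscr C)=0.8$ with probability one. So one cannot simply replace $G_P$ by $\nu_n$ in (2.4).

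## 3. A Bound for Every Sample Size when $S(\mathscr C)=1$

Weak convergence does not control the tails uniformly in $n$, so (1.3) needs a separate argument. We split the event $\{D_n^+(\mathscr C)>M\}$ according to the set at which the maximum occurs, and tilt $P$ toward that set. Changes of measure of this kind are familiar for scan statistics (Siegmund and Yakir, 2000).

We begin with a maximal inequality on trees. The function $y-1-\log y$ in its proof appears in the form of Doob's $L\log L$ inequality given by Harremoës (2008). For $\kappa\ge0$ write
$$\Gamma(\kappa)=\kappa+1+\log(2\kappa+2).$$

**Lemma 3.1.** *Consider a tree on $\{0,\dots,m\}$ rooted at $0$. Let $L_1,\dots,L_m$ be independent positive variables with $EL_i=1$ and $\kappa_i:=-E\log L_i<\infty$. Then*
$$E\max_{0\le v\le m}\prod_{i\in J_v}L_i\le\Gamma\Big(\sum_{i=1}^m\kappa_i\Big).$$

*Proof.* Working from the leaves to the root, define
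$$Y_v=\max\big(\{1\}\cup\{L_iY_i:i\text{ is a child of }v\}\big).$$
Then $Y_0$ is the maximum in the statement. Each $Y_i$, $i\ge1$, is integrable and independent of $L_i$.

The function $\gamma(y)=y-1-\log y$ is convex and nonnegative, and $\gamma(1)=0$. Hence
$$\gamma(Y_v)\le\sum_{i\text{ a child of }v}\gamma(L_iY_i).$$
By independence, $E\gamma(L_iY_i)=E\gamma(Y_i)+\kappa_i$. Induction gives $E\gamma(Y_0)\le\kappa:=\sum_i\kappa_i$.

By Jensen's inequality, $y=EY_0$ satisfies $y\le\kappa+1+\log y$. Since $\log y\le y/2$, we get $y\le2\kappa+2$. Substituting this in the logarithm gives $y\le\Gamma(\kappa)$. □

For the next two lemmas let $\mathscr C$ be finite, with $S(\mathscr C)\le1$. Replace $\Omega$ by the set of atoms of positive probability in the algebra generated by $\mathscr C$. This does not increase the index. So we may suppose that $\Omega=[m]$ and that $p_i=P(\{i\})>0$ for all $i$. Put
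$$\varepsilon=M/\sqrt n,\qquad Z_A=n(P_n(A)-P(A)),\qquad T_A=\{Z_A>n\varepsilon\}\subset\Omega^n.$$
We assume $0<\varepsilon<1$, since every $T_A$ is empty when $\varepsilon\ge1$.

Fix an ordering of $\mathscr C$, and let $E_A$ be the event that $A$ is the first set at which $Z$ is maximal. The $E_A$ are disjoint, and
$$\Pr\{D_n^+(\mathscr C)>M\}=\sum_{A\in\mathscr C}P^n(E_A\cap T_A).\tag{3.1}$$
For $\theta>0$ let $P_{A,\theta}$ be the law with density $e^{\theta1_A}/c_A$ with respect to $P$, where $c_A=1+(e^\theta-1)P(A)$.

**Lemma 3.2.** *For every $\theta>0$,*
$$\sum_{A\in\mathscr C}P_{A,\theta}^n(E_A)\le\frac{\Gamma\big(\frac12(1+\varepsilon)n\theta^2e^\theta\big)}{1-e^{-M^2/4}}.$$

*Proof.* Put $b=n(1+\varepsilon)$. Let $\Pi_A$ be the law of a sample from $P_{A,\theta}$ whose size $N$ is an independent Poisson variable with mean $bc_A$. It gives the sequence $(x_1,\dots,x_N)$ the probability
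$$e^{-bc_A}\frac{b^N}{N!}\prod_{j=1}^Np_{x_j}e^{\theta1_A(x_j)}.\tag{3.2}$$
Since $c_A\ge1$, the Chernoff bound for the Poisson lower tail gives
$$\Pi_A(N<n)\le e^{-(b-n)^2/(2b)}\le e^{-M^2/4}.$$
The events $E_A'=\{N\ge n,\ (x_1,\dots,x_n)\in E_A\}$ are disjoint. Fixing $A_0\in\mathscr C$, we obtain
$$(1-e^{-M^2/4})\sum_AP_{A,\theta}^n(E_A)\le\sum_A\Pi_A(E_A')\le\int\max_A\frac{d\Pi_A}{d\Pi_{A_0}}\,d\Pi_{A_0}.\tag{3.3}$$

Let $N_i$ be the number of observations equal to $i$. Under $\Pi_{A_0}$ the $N_i$ are independent Poisson variables with means $bp_ie^{\theta1_{A_0}(i)}$. By (3.2),
$$\frac{d\Pi_A}{d\Pi_{A_0}}=\prod_{i\in A\triangle A_0}L_i,\qquad
L_i=\begin{cases}\exp\{\theta N_i-bp_i(e^\theta-1)\},&i\notin A_0,\\ \exp\{-\theta N_i+bp_i(e^\theta-1)\},&i\in A_0.\end{cases}$$
Under $\Pi_{A_0}$ each $L_i$ has mean 1. In the two cases $-E\log L_i$ equals, respectively,
$$bp_i(e^\theta-1-\theta)=bp_i\int_0^\theta(\theta-s)e^s\,ds,\qquad bp_i(\theta e^\theta-e^\theta+1)=bp_i\int_0^\theta se^s\,ds.$$
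Both are at most $\frac12bp_i\theta^2e^\theta$. By Lemmas 2.3 and 3.1, the right side of (3.3) is at most $\Gamma(\frac12b\theta^2e^\theta)$. □

**Lemma 3.3.** *If $T_A$ is nonempty and $\theta>0$, then*
$$P^n(E_A\cap T_A)\le\rho_A(\theta)\,P_{A,\theta}^n(E_A),\qquad\text{where }\ \rho_A(\theta)=\frac{P^n(T_A)}{P_{A,\theta}^n(T_A)}.$$

*Proof.* The hypothesis implies $0<P(A)<1$. Given $nP_n(A)=j$, the sample consists, up to order, of $j$ independent points from $P(\cdot\mid A)$ and $n-j$ from $P(\cdot\mid A^c)$. This holds under both $P^n$ and $P_{A,\theta}^n$. So
$$h(j)=\Pr\{E_A\mid nP_n(A)=j\}$$
is the same for the two laws.

Replacing an observation in $A^c$ by one in $A$ raises $Z_A$ by 1, and raises each $Z_B$ by at most 1. It therefore preserves $E_A$. Hence $h$ is nondecreasing.

Given $T_A$, the law of $nP_n(A)$ under $P_{A,\theta}^n$ has density proportional to $e^{\theta j}$ with respect to its law under $P^n$. This density is increasing, so the first law is stochastically larger. Thus
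$$P^n(E_A\mid T_A)\le P_{A,\theta}^n(E_A\mid T_A)\le\frac{P_{A,\theta}^n(E_A)}{P_{A,\theta}^n(T_A)}.$$
Multiply by $P^n(T_A)$. □

We come to the last result.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for every law $P$, every class with $S(\mathscr C)\le1$, every $n\ge1$ and every $M\ge2$,*
$$\Pr\{D_n^+(\mathscr C)>M\}\le\big(\sqrt{8/\pi}\,M+C\sqrt{\log M}\big)e^{-2M^2}.\tag{3.4}$$
*The probability $\Pr\{D_n(\mathscr C)>M\}$ is at most twice this bound. Neither leading constant can be reduced, and (1.4) holds.*

*Proof.* By Remark 2.1 we may use the setting of Lemmas 3.2 and 3.3. All constants implied by $O(\cdot)$ are absolute. Only sets $A$ with $T_A\ne\emptyset$ contribute to (3.1). For such a set write
$$p=P(A),\qquad a=\log\frac p{1-p},\qquad\Lambda(\theta)=\log(1-p+pe^\theta)-p\theta.$$
Then $\Lambda(0)=\Lambda'(0)=0$ and
$$\Lambda''(s)=\tfrac14\Big(1-\tanh^2\frac{a+s}2\Big).\tag{3.5}$$
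Also $dP^n/dP_{A,\theta}^n=\exp(-\theta Z_A+n\Lambda(\theta))$, so that $\rho_A(\theta)\le\exp(-n\varepsilon\theta+n\Lambda(\theta))$. For $\theta=4\varepsilon$ this reads
$$\rho_A(\theta)\le\exp\Big\{-2M^2-\frac n4\int_0^\theta(\theta-s)\tanh^2\frac{a+s}2\,ds\Big\}.\tag{3.6}$$
Since $\varepsilon<1$ and $M\ge2$, Lemma 3.2 gives
$$\sum_AP_{A,4\varepsilon}^n(E_A)=O(M^2).\tag{3.7}$$

By Lemma 3.3, (3.6) and (3.7), the sum (3.1) is $O(M^2)e^{-2M^2}$. This proves (3.4) on any bounded range of $M\ge2$. We may therefore suppose that
$$\eta:=\frac{64\sqrt{\log M}}M\le\frac1{16}.$$
We divide the terms of (3.1) into two groups.

*Sets with $\max(|a|,4\varepsilon)>\eta$.* Take $\theta=4\varepsilon$. The set of $s\in[0,\theta/2]$ with $|a+s|\ge\eta/8$ has length at least $\theta/4$. Indeed, if $\theta>\eta$, the excluded interval has length at most $\eta/4<\theta/4$. If $\theta\le\eta<|a|$, no point is excluded.

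On this set $\theta-s\ge\theta/2$ and $|\tanh((a+s)/2)|\ge\tanh(\eta/16)\ge\eta/32$. Hence
$$\frac n4\int_0^\theta(\theta-s)\tanh^2\frac{a+s}2\,ds\ge\frac{n\theta^2\eta^2}{2^{15}}=2\log M.$$
By (3.6), $\rho_A(4\varepsilon)\le M^{-2}e^{-2M^2}$. By Lemma 3.3 and (3.7), this group contributes $O(1)e^{-2M^2}$ to (3.1).

*Sets with $|a|\le\eta$ and $4\varepsilon\le\eta$.* Take $\theta=4\varepsilon(1+\eta)$. This does not depend on $A$, and $\theta\le2\eta$. For $0\le s\le\theta$ we have $\tanh^2((a+s)/2)\le4\eta^2$. By (3.5) and $\eta\le\frac1{16}$,
$$\Lambda'(\theta)\ge\varepsilon(1+\eta)(1-4\eta^2)\ge\varepsilon(1+\eta/2).$$
Under $P_{A,\theta}^n$ the mean of $Z_A$ is $n\Lambda'(\theta)$. The inequality of Hoeffding (1963) for the binomial distribution gives
$$P_{A,\theta}^n(T_A)\ge1-e^{-2n(\varepsilon\eta/2)^2}=1-e^{-M^2\eta^2/2}\ge1-\eta.\tag{3.8}$$

To bound $P^n(T_A)$, let $k$ be the least integer exceeding $n(p+\varepsilon)$, and put $q=k/n$. Since $|p-\frac12|\le\eta/4$ and $1/n\le\varepsilon\le\eta/4$, both $p$ and $q$ lie within $\eta$ of $\frac12$. Stirling's bounds, with the inequality
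$$q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ge2(q-p)^2\ge2\varepsilon^2,$$
give
$$\binom nkp^k(1-p)^{n-k}\le\frac{e^{-2M^2}}{\sqrt{2\pi nq(1-q)}}.$$
From $k$ onward, the ratio of consecutive binomial probabilities is at most
$$\frac{(1-q)p}{q(1-p)}=1-\frac{q-p}{q(1-p)}.$$
Summing the geometric series, we obtain
$$P^n(T_A)\le\frac{q(1-p)\,e^{-2M^2}}{\varepsilon\sqrt{2\pi nq(1-q)}}=(1+O(\eta))\frac{e^{-2M^2}}{2\sqrt{2\pi}\,M}.\tag{3.9}$$
By (3.8), $\rho_A(\theta)$ satisfies a bound of the same form.

For the present $\theta$ we have $\frac12(1+\varepsilon)n\theta^2e^\theta=8M^2(1+O(\eta))$. Lemma 3.2 therefore gives
$$\sum_AP_{A,\theta}^n(E_A)\le8M^2(1+O(\eta)).$$
By Lemma 3.3, the second group contributes at most
$$(1+O(\eta))\frac{8M^2}{2\sqrt{2\pi}\,M}\,e^{-2M^2}=\big(\sqrt{8/\pi}\,M+O(\sqrt{\log M})\big)e^{-2M^2}.$$
Adding the two groups proves (3.4).

The class of complements has the same index, and $\nu_n(A^c)=-\nu_n(A)$. This gives the two-sided bound.

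Finally, apply the central limit theorem to finite subclasses of $\mathscr H$, and let these increase to $\mathscr H$. Theorem 2.8 gives
$$\liminf_{n\to\infty}\Pr\{D_n^+(\mathscr H)>M\}\ge Q(M),\qquad\liminf_{n\to\infty}\Pr\{D_n(\mathscr H)>M\}\ge\sqrt{32/\pi}\,Me^{-2M^2}.$$
Thus both leading constants are best possible, and (1.4) follows. □
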